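# The Price of Not Knowing That a Bandit Is Benign

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit linear optimization, regret can be bounded by the square root of the total variation $Q$ of the cost vectors. Hazan and Kale (2011), who proved this, observed that the learner may be unable to estimate $Q$, and showed that their own bound does not require knowing it. We ask whether the same is true of the *optimal* bound for a given decision set.

It is not. We exhibit a convex body in $\mathbb R^n$ on which a learner who is told $Q$ attains regret $\tilde O(\sqrt Q)$, as with full information, while the best rate without this knowledge is $\tilde\Theta(n^{1/4}\sqrt Q)$. Both statements allow additive terms polynomial in $n$ and $\log T$. Any coefficient $C\ll n^{1/4}$ forces an additive term of order $(T/C^2)^{1/3}$, and this trade-off is also tight. The upper bounds hold for every symmetric curved decision set of Gaussian width $w$: the regret is $\tilde O(w\sqrt Q)$ when $Q$ is known and $\tilde O(n^{1/4}\sqrt{wQ})$ when it is not. On the Euclidean ball this gives the optimal $\tilde O(\sqrt{nQ})$ without knowledge of $Q$.

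**Keywords:** bandit linear optimization, variation bounds, parameter-free online learning

## 1. Introduction

Imagine a commuter whose usual route has taken nearly the same time every day for months. She would like to conclude that the city's traffic is calm, and that she need hardly ever try another route. But her evidence is equally consistent with a second city, where some road she seldom takes is occasionally very fast. In that city she should explore more. If someone told her how much the traffic varies overall, she would know what to do. How much is that one number worth?

The model for this question is bandit linear optimization. A learner repeatedly picks a point of a convex set $\mathcal K\subseteq\mathbb R^n$ and sees only its cost under a hidden linear function. Building on Abernethy et al. (2008), Hazan and Kale (2011) obtained regret $\tilde O(n\sqrt{\vartheta Q})$. Here $Q$ is the sum of squared deviations of the cost vectors from their mean, and $\vartheta$ is the parameter of a barrier for $\mathcal K$. They pointed out that the usual doubling trick is unavailable because $Q$ is not observed, and applied it to an observable stability term instead.

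Later work sharpened the coefficient of $\sqrt Q$. Ito et al. (2020) obtained $\tilde O(n)$ for arbitrary sets. Bubeck et al. (2018) obtained $O(\sqrt{\log n})$ for $n$ arms, assuming $Q$ known and referring to doubling techniques for the removal of this assumption. Wei and Luo (2018) gave further data-dependent bounds, and Yu et al. (2026) treated two-point feedback. A separate line of work showed that curvature of $\mathcal K$ lowers the worst-case regret to $\tilde O(\sqrt{nT})$ (Bubeck et al., 2012, 2018; Kerdreux et al., 2021; Mayo, 2026).

In this paper we show that knowledge of $Q$ can be worth a polynomial factor in the dimension. On an explicit convex body we determine this factor to be $n^{1/4}$. To our knowledge, no such separation was known for linear bandits on a fixed decision set. The closest impossibility results concern contextual bandits (Wei et al., 2020; Marinov and Zimmert, 2021) and costs of unknown range (Hadiji and Stoltz, 2023). Our costs are bounded and there are no contexts. Our upper bounds also reduce the best coefficient we know of for unknown $Q$ from $n$ to at most $\sqrt n$ on every symmetric curved set.

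The source of the separation is the following. On a curved set, the efficient way to learn is to take rare samples far from the current leader, and such samples miss rare changes in the costs. Frequent samples near the leader would meet those changes, but the adversary can drown them in a small amount of noise. Hiding a change in rare events is familiar from lower bounds such as that of Hadiji and Stoltz (2023). Noise shared by all good actions was used by Shamir (2015).

The main difficulty is the matching algorithm. Samples near the leader are too noisy to learn from, so we use them only to test what the distant samples report. They must cover all nearly optimal points while adding almost no regret, and for this we construct a regularizer from exponentially tilted optimal designs. Errors that escape the tests are paid for by the negative regret collected at random restarts. These tools have antecedents in the log-determinant regularizer (see Zimmert and Lattimore, 2022), the multi-scale tests of Wei and Luo (2021), and the restarts of Hazan and Li (2016) and Bubeck et al. (2017).

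## 2. Preliminaries

The decision set $\mathcal K$ is a centrally symmetric convex body inside the Euclidean unit ball, and the horizon $T\ge n\ge2$ is known. An oblivious adversary fixes cost vectors $f_1,\dots,f_T$ with Euclidean norm $\|f_t\|\le1$. In round $t$ the learner plays $y_t\in\mathcal K$ and observes $f_t^\top y_t$. We write

$$\mathrm{Regret}_T=\max_{u\in\mathcal K}\sum_{t=1}^T f_t^\top(y_t-u),\qquad \mu_t=\frac1t\sum_{s\le t}f_s,\qquad Q_T=\sum_{t=1}^T\|f_t-\mu_T\|^2 .$$

Let $\|\cdot\|_{\mathcal K}\ge\|\cdot\|$ be the norm with unit ball $\mathcal K$, and let $h(\theta)=\max_{x\in\mathcal K}\theta^\top x$ be its dual. Put $\mathrm{gap}_\theta(u)=h(\theta)-\theta^\top u$. For a standard Gaussian vector $G$, the *width* of $\mathcal K$ is

$$w=\max\{1,(\mathbf E\,h(G)^2)^{1/2}\}\le\sqrt n .$$

**Definition 1** *For $\kappa\ge1$, the set $\mathcal K$ is $\kappa$-curved if, for all $x,u\in\mathbb R^n$ and every subgradient $s$ of $\|\cdot\|_{\mathcal K}^2$ at $x$,*

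$$\|u\|_{\mathcal K}^2\ge\|x\|_{\mathcal K}^2+s^\top(u-x)+\|u-x\|_{\mathcal K}^2/\kappa .$$

The $\ell_p$ ball with $1<p\le2$ is $\frac1{p-1}$-curved (Ball et al., 1994). Except in the lower bound, $\mathcal K$ is assumed $\kappa$-curved. The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides fixed powers of $\kappa$ and $\log T$, but never powers of $n$.

We use two standard facts (Ledoux and Talagrand, 1991).

1. For each integer $k\ge0$, the set $\mathcal K$ has a Euclidean $2^{-k}$-net $\mathcal N_k$ with $\log|\mathcal N_k|=O(\min\{w^24^k,\,n(k+1)\})$. This follows from Sudakov's inequality and a volume bound.
2. If $Z$ is uniform on the sphere of radius $\sqrt n$, then $\mathbf E\,N(Z)^4=O((\mathbf E\,N(G)^2)^2)$ for every seminorm $N$. A coordinate $\xi$ of $Z$ satisfies $\mathbf E\xi^2=1$, $\mathbf E\xi^4\le3$ and $\Pr[|\xi|\ge r]\le2e^{-r^2/2}$.

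### 2.1 Reservoir Sampling

We estimate the mean cost exactly as Hazan and Kale (2011) do.

**Lemma 1** *At the cost of $O(n\log^2T)$ rounds in expectation, chosen in advance, the learner can compute before each round a prediction $m_t$ with $\|m_t\|\le1$ and $\mathbf E\sum_t\|f_t-m_t\|^2=O(Q_T+n\log T)$.*

**Proof** Keep a reservoir of size $k=\lceil\log T\rceil$ for each coordinate, measuring coordinate $i$ by playing $e_i/\|e_i\|_{\mathcal K}$. This uses $O(nk\log T)$ rounds in expectation. By Claim 1 and the proof of Lemma 11 of Hazan and Kale (2011), it gives estimates with $\mathbf E\|\tilde\mu_t-\mu_t\|^2\le Q_T/(kt)$ for $t\ge nk$. Let $m_t=0$ for $t\le nk$, and otherwise project $\tilde\mu_{t-1}$ onto the unit ball. The claim follows from the identity $Q_T=\sum_{t\ge2}\frac{t-1}t\|f_t-\mu_{t-1}\|^2$. ■

For the upper bounds, we condition on the reservoir's randomness and delete its rounds. What remains is a game of at most $T$ rounds in which

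$$g_t=f_t-m_t\qquad\text{and}\qquad V=\sum_t\|g_t\|^2\le4T$$

are deterministic. We fix the best point $u$ of the original game and bound the regret against $u$ in terms of $\sqrt V$. Jensen's inequality and Lemma 1 then give bounds in terms of $\sqrt{Q_T}$.

### 2.2 Caps and Tilted Designs

A *cap* is a sublevel set of $\mathrm{gap}_\theta$ in $\mathcal K$. Curvature makes caps small.

**Lemma 2** *If $z,z'\in\mathcal K$ have $\mathrm{gap}_\theta$ at most $d$, where $d\ge1$, then $\|z-z'\|_{\mathcal K}^2\le12\kappa d/(1+h(\theta))$.*

**Proof** The midpoint $x$ satisfies $(1-\|x\|_{\mathcal K})h(\theta)\le d$. Definition 1 gives $\|z-z'\|_{\mathcal K}^2\le4\kappa(1-\|x\|_{\mathcal K}^2)$. Hence $\|z-z'\|_{\mathcal K}^2h(\theta)\le8\kappa d$. Add the inequality $\|z-z'\|_{\mathcal K}^2\le4$. ■

The next lemma supplies a smooth potential whose gradient is the mean of a distribution that explores an entire cap.

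**Lemma 3** *There is a convex function $\Phi$ with $\Phi(0)=0$ whose gradient $x(\theta)\in\mathcal K$ has the following properties.*

*(a) $\Phi(\theta)\ge(1-1/T)h(\theta)-3\log T$.*

*(b) $\mathrm{gap}_\theta(x(\theta))\le3$ and $1-\|x(\theta)\|_{\mathcal K}\ge\frac1{2(1+h(\theta))}$.*

*(c) $\Phi(\theta+g)\le\Phi(\theta)+g^\top x(\theta)+\frac{2\kappa h(g)^2}{1+h(\theta)}$ for all $g$.*

*(d) The point $x(\theta)$ is the mean of a distribution $P(\theta)$ on $\mathcal K$ such that every $z\in\mathcal K$ with $\mathrm{gap}_\theta(z)\le3$ has a function $c_z$ satisfying, for $y\sim P(\theta)$,*

$$\mathbf E[c_z(y)\,y]=z,\qquad \mathbf E[c_z(y)^2]=O(n),\qquad |c_z(y)|=O(n).$$

**Proof** Write $\tilde y=(1,y)$. For probability measures $P$ on $\mathcal K$, define

$$M_\theta(P)=\int e^{\theta^\top y}\,\tilde y\tilde y^\top dP(y),\qquad \Xi(\theta)=\frac1{n+1}\max_P\log\det M_\theta(P).$$

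By the Cauchy–Binet formula, $\det M_\theta(P)$ is a nonnegative mixture of exponentials of linear functions of $\theta$. Thus $\Xi$ is convex. It is even because $\mathcal K$ is symmetric.

The maximizing measures form a convex set. By the theorem of Kiefer and Wolfowitz (1960), each of them satisfies

$$e^{\theta^\top y}\,\tilde y^\top M_\theta(P)^{-1}\tilde y\le n+1\quad\text{for all }y\in\mathcal K, \tag{1}$$

with equality $P$-almost everywhere. So at a maximizer, the gradient in $\theta$ of $\frac1{n+1}\log\det M_\theta(P)$ is the mean of $P$. By Danskin's theorem, $\partial\Xi(\theta)$ is exactly the set of these means.

Let $y^*$ maximize $\theta^\top y$ over $\mathcal K$, and let $0\le r<1$. Pushing any measure forward by $y\mapsto(1-r)y+ry^*$ shows that

$$\Xi(\theta)\ge\Xi((1-r)\theta)+r\,h(\theta)+2\log(1-r). \tag{2}$$

Letting $r\to0$ gives $\mathrm{gap}_\theta(x)\le2$ for all $x\in\partial\Xi(\theta)$. Since $\Xi\ge\Xi(0)$, inequality (2) also shows that the shifted conjugate $\mathcal B=\Xi^*+\Xi(0)$ satisfies $0\le\mathcal B(x)\le-2\log(1-\|x\|_{\mathcal K})$ in the interior of $\mathcal K$.

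Let $\Phi$ be the conjugate of

$$\mathcal R(x)=\mathcal B(x)-\log(1-\|x\|_{\mathcal K}^2).$$

Then $\Phi(0)=0$, and evaluating at $(1-1/T)y^*$ proves (a).

Fix $\theta$, and put $x=x(\theta)$ and $\delta=1-\|x\|_{\mathcal K}^2$. Optimality gives $\theta=\theta'+s/\delta$, where $x\in\partial\Xi(\theta')$ and $s$ is a subgradient of $\|\cdot\|^2_{\mathcal K}$ at $x$. We have $s^\top x=2\|x\|_{\mathcal K}^2$ and $h(s)=2\|x\|_{\mathcal K}$. Therefore, for all $z\in\mathcal K$,

$$\theta'^\top(z-x)\le2,\qquad s^\top(z-x)/\delta\le1. \tag{3}$$

This gives $\mathrm{gap}_\theta(x)\le3$. Also $\theta'^\top x\ge\mathcal B(x)-\mathcal B(0)\ge0$, so $2(1-\delta)/\delta\le h(\theta)$. This completes (b).

The gap bound implies $\delta(1+h(\theta))\le7$. Definition 1 and the convexity of $r\mapsto-\log(1-r)$ give

$$\mathcal R(z)\ge\mathcal R(x)+\theta^\top(z-x)+\|z-x\|_{\mathcal K}^2/(\kappa\delta).$$

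Taking conjugates proves (c).

For (d), let $P(\theta)$ be a maximizer for $\theta'$ with mean $x$, and set

$$c_z(y)=e^{\theta'^\top y}\,\tilde y^\top M_{\theta'}(P(\theta))^{-1}\tilde z.$$

Then $\mathbf E[c_z(y)\tilde y]=\tilde z$. If $\mathrm{gap}_\theta(z)\le3$, then (3) gives $\mathrm{gap}_{\theta'}(z)\le6$. So (1) yields $\mathbf E c_z^2\le e^6(n+1)$ and, by Cauchy–Schwarz, $|c_z|\le e^3(n+1)$. ■

## 3. The Main Theorems and Algorithm

**Main results.** We first state what is possible with and without knowledge of the variation.

**Theorem 4** *Given $Q\ge Q_T$, a learner can guarantee $\mathbf E[\mathrm{Regret}_T]=\tilde O(w\sqrt Q+n)$.*

**Theorem 5** *A learner with no information about $Q_T$ can guarantee either of the following.*

*(a) $\mathbf E[\mathrm{Regret}_T]=\tilde O\big(n^{1/4}\sqrt{wQ_T}+n^3\big)$.*

*(b) $\mathbf E[\mathrm{Regret}_T]=\tilde O\big(C\sqrt{Q_T}+(T/C^2)^{1/3}+n\big)$, for any chosen $C\in[w,\sqrt n]$.*

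For the lower bound, write points as $(x_0,x')\in\mathbb R\times\mathbb R^{n-1}$ and define

$$\mathcal K_p=\{x:\ x_0^2+\|x'\|_p^2\le1\},\qquad1\le p\le2 .$$

**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $\mathcal K_1\subseteq\mathcal K\subseteq\mathcal K_2$, $1\le C\le cn^{1/4}$ and $T\ge10^4C^2$. If an algorithm satisfies $\mathbf E[\mathrm{Regret}_T]\le C\sqrt{Q_T}+A$ on every cost sequence, then $A\ge c\,(T/C^2)^{1/3}$.*

**A set on which the bounds meet.** Let $\mathcal K_\star=\mathcal K_p$, where $p$ has conjugate exponent $p'=2+\log n$.

**Corollary 7** *On $\mathcal K_\star$, regret $\tilde O(\sqrt Q+n)$ is attainable given $Q\ge Q_T$. Without this knowledge, a guarantee of the form*

$$\mathbf E[\mathrm{Regret}_T]\le n^\alpha\,\mathrm{polylog}(T)\sqrt{Q_T}+\mathrm{poly}(n,\log T)$$

*is attainable for all $T\ge n\ge2$ if and only if $\alpha\ge1/4$.*

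**Proof** The set $\mathcal K_\star$ is $(p'-1)$-curved, and $w^2\le1+p'n^{2/p'}=O(\log n)$. So the upper bounds follow from Theorems 4 and 5(a). If $\alpha<1/4$, apply Theorem 6 with $T$ a sufficiently large fixed power of $n$, and let $n\to\infty$. ■

The rate $\sqrt Q$ cannot be improved even with full information, as costs $\pm\sqrt{Q/T}\,e_0$ with random signs show. Below the threshold $n^{1/4}$, Theorems 5(b) and 6 determine the additive term on $\mathcal K_\star$ up to logarithms, once it exceeds $n$.

On the Euclidean ball, Theorem 5(a) gives $\tilde O(\sqrt{nQ_T}+n^3)$. The coefficient is optimal up to logarithms, since the worst-case regret there is $\tilde\Theta(\sqrt{nT})$ (see Jacobsen et al., 2026).

### 3.1 Overview of the Algorithm

The algorithm runs in phases. Each phase has an inverse learning rate $a\ge1$ and a guess $B\in(0,\infty]$ for $V$. Within a phase it follows the regularized leader with the optimistic prediction $m_t$ (Rakhlin and Sridharan, 2013).

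Costs are estimated by SphereSample steps, a version of the sampling scheme of Bubeck et al. (2012). CapSample steps do not affect the estimates. They serve only the procedure Checkpoint, which is defined in Section 5 and omitted when $B=\infty$.

Let $J=\lceil\log_2T\rceil$ and $p_j=4^{-j-1}$ for $0\le j\le J$. Put $\bar p=1-\sum_jp_j\ge2/3$.

---

**Algorithm 1** Phase$(a,B)$

For $t=1,2,\dots$, counted from the start of the phase:

1. Set $\theta_t=-m_t-\sum_{s<t}(m_s+\hat g_s)$ and $q_t=a/(a+h(\theta_t))$. Set $x_{t,j}=x(\theta_t/(4^ja))$ and $x_t=x_{t,0}$. Initialize $\hat g_t=0$.
2. If Checkpoint calls for a halt, or this is the last round of the game, play $0$ and halt.
3. Otherwise the round is *active*. Do exactly one of the following.
   - **CapSample at level $j$**, with probability $p_j$. Play $y_t\sim P(\theta_t/(4^ja))$.
   - **SphereSample**, with probability $q_t/8$. Draw $Z$ uniformly from the sphere of radius $\sqrt n$, play $Z/\|Z\|_{\mathcal K}$, and compute $Y=g_t^\top Z$. Halt with probability $\min\{1,Y^2/(q_tB)\}$. If not halting, set $\hat g_t=8YZ/q_t$.
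   - With the remaining probability, play $\frac{\bar p}{\bar p-q_t/8}\,x_t$.

---

The last point is feasible by Lemma 3(b). In an active round, the mean of $y_t$ is $\bar x_t=\bar px_t+\sum_jp_jx_{t,j}$.

## 4. Analysis

In this section we bound the regret of one phase and prove Theorem 4. Let $\tau$ be the last round of the phase, and note that $\hat g_\tau=0$. Define

$$\Delta_t=\mathrm{gap}_{\theta_t/a}(u),\qquad \Gamma=1+\mathbf E\Delta_\tau,\qquad \mathcal K_{t,j}=\{z\in\mathcal K:\mathrm{gap}_{\theta_t/a}(z)\le3\cdot4^j\}.$$

By Lemmas 2 and 3(b),

$$x_t,\,x_{t,j}\in\mathcal K_{t,j},\qquad \mathrm{diam}(\mathcal K_{t,j})\le6\cdot2^j\sqrt{\kappa q_t},\qquad \|x_t-u\|_{\mathcal K}\le6\sqrt{\kappa q_t(1+\Delta_t)}. \tag{4}$$

Write $\mathbf E_t$ for expectation given everything before step 3 of round $t$. In active rounds put

$$b_t=g_t-\mathbf E_t\hat g_t,\qquad \nu_t=\min\{q_t,\|g_t\|^2/B\},$$

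and set both to zero otherwise. Unmarked sums run over $t\le\tau$.

The vector $b_t$ is the bias caused by discarding large observations. The first lemma shows that a large bias comes with a proportionate chance of halting.

**Lemma 8** *In an active round, the phase halts with probability between $\nu_t/32$ and $\nu_t/8$. Moreover,*

$$\|b_t\|\le3\|g_t\|\,\nu_t/q_t\le3\|g_t\|\sqrt{\nu_t/q_t},$$

*and for every seminorm $N$, $\ q_t\,\mathbf E_tN(\hat g_t)^2=O\big(\min\{\|g_t\|^2,q_tB\}\,\mathbf EN(G)^2\big)$.*

We will repeatedly use the following observation. Suppose the phase halts in round $t$ with conditional probability at least $\eta_t$, and $\psi_t\ge0$ is determined at the start of that round. Then

$$\mathbf E\sum\eta_t\psi_t\le\mathbf E\psi_\tau . \tag{5}$$

In particular,

$$\mathbf E\sum\nu_t\le32,\qquad \mathbf E\sum\nu_t(1+\Delta_t)\le32\,\Gamma. \tag{6}$$

The second lemma bounds the regret by the bias, less a credit for halting while $u$ is behind the leader.

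**Lemma 9**

$$\mathbf E\sum f_t^\top(y_t-u)\le\mathbf E\sum b_t^\top(x_t-u)-\frac a2\Gamma+O\Big(a\log^2T+\frac{\kappa w^2}a\min\{V,B\}+\sqrt{\kappa V}\Big).$$

**Proof [Theorem 4]** Run a single phase with $B=\infty$, so that $b_t=0$, and with $a=w\sqrt{Q+n}$. Apply Lemmas 9 and 1, and use $w\le\sqrt n$. ■

### 4.1 Proof of Main Lemmas

**Proof [Lemma 8]** Write $Y=\|g_t\|\xi$, where $\xi$ is distributed as a coordinate of $Z$, and let $r=\|g_t\|^2/(q_tB)$. The halting probability is $\frac{q_t}8\mathbf E\min\{1,r\xi^2\}$. Jensen's inequality gives the upper bound. The lower bound follows from $\mathbf E\min\{1,\xi^2\}\ge\mathbf E[\xi^2-\xi^4/4]\ge1/4$.

By symmetry, $b_t=g_t\,\mathbf E[\xi^2\min\{1,r\xi^2\}]$, and the scalar factor lies in $[0,\min\{1,3r\}]$.

Finally, $\hat g_t\ne0$ requires $Y^2\le q_tB$. Hence

$$q_t\,\mathbf E_tN(\hat g_t)^2\le8\min\{\|g_t\|^2,q_tB\}\;\mathbf E[(1+\xi^2)N(Z)^2],$$

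and Cauchy–Schwarz completes the proof. ■

**Proof [Lemma 9]** Let $\Phi_j(\theta)=4^ja\,\Phi(\theta/(4^ja))$. Convexity and Lemma 3(c) give

$$\Phi_j(\theta_t)\le\Phi_j(\theta_t+m_t)-m_t^\top x_{t,j},$$

$$\Phi_j(\theta_t-\hat g_t)\le\Phi_j(\theta_t)-\hat g_t^\top x_{t,j}+\frac{2\kappa q_t}a h(\hat g_t)^2.$$

These inequalities telescope, because $\theta_t-\hat g_t=\theta_{t+1}+m_{t+1}$. Put $u'=(1-1/T)u$. Since $\theta_\tau=-\sum(m_t+\hat g_t)$, Lemma 3(a) yields

$$\sum(m_t+\hat g_t)^\top(x_{t,j}-u')\le3\cdot4^ja\log T-\frac a2\Delta_\tau+\frac{2\kappa}a\sum q_th(\hat g_t)^2 .$$

Average over $j$ with the weights defining $\bar x_t$, and take expectations. The first term on the right becomes $O(a\log^2T)$. By Lemma 8 and (6), the last becomes $O(\kappa w^2\min\{V,B\}/a)$.

In active rounds, $\mathbf E_ty_t=\bar x_t$ and $\mathbf E_t[m_t+\hat g_t]=f_t-b_t$. There is at most one inactive round, and it contributes $O(1)$, as does replacing $u'$ by $u$.

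It remains to replace $\bar x_t$ by $x_t$ in the bias term. By (4), $\|\bar x_t-x_t\|\le3\sqrt{\kappa q_t}$. So the replacement costs at most $9\sqrt\kappa\,\mathbf E\sum\|g_t\|\sqrt{\nu_t}$, which is $O(\sqrt{\kappa V})$ by Cauchy–Schwarz and (6). ■

## 5. Tuning the Learning Rate: Proof of Theorem 5

Let $\ell=c_0\kappa\log T$ for a sufficiently large absolute constant $c_0$. The constants in $O(\cdot)$ do not depend on $c_0$.

The master algorithm runs phases $i=0,1,\dots$ with $a=2^ia_0$ and $B=(a/C)^2$. The parameters are:

- for part (a), $C=n^{1/4}\sqrt w$ and $a_0=\ell^5n^3$;
- for part (b), the given $C$ and $a_0=\ell+(T/C^2)^{1/3}$.

In both cases $C\ge w\ge1$, so $a\ge\sqrt B$.

Since $\|\hat g_t\|\le8\sqrt{nB/q_t}$, we have $q_{t+1}^{-1/2}\le q_t^{-1/2}+4\sqrt n$. Therefore

$$q_t\ge1/(16nT^2),\qquad \|\theta_t\|/a=O(T^3). \tag{7}$$

The procedure Checkpoint has two parts, landmarks and tests. Both start afresh in each phase.

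**Landmarks.** The *class* of round $t$ is $\lceil\log_2(1/q_t)\rceil$. The first round of a class is its *anchor*. If $s$ is the anchor for $t$, the *type* of $t$ is its class together with the integer

$$\big\lceil\log_2\big(1+\|x_t-x_s\|_{\mathcal K}/\sqrt{q_t}\big)\big\rceil .$$

The first round of each type is a *distance landmark*. In such a round, Checkpoint calls for a halt with probability $\ell^{-2}$. By (7), there are $O(\log T)$ classes and $O(\log^2T)$ types.

Next let $\gamma_t=(h(\theta_t),-\theta_t)/a$, so that $\Delta_t=\gamma_t^\top(1,u)$. Call $t$ a *gap landmark* if $\gamma_t^\top\Lambda_t^{-1}\gamma_t>1$, where $\Lambda_t=I+\sum_s\gamma_s\gamma_s^\top$ and the sum is over earlier gap landmarks. In such a round, Checkpoint calls for a halt with probability $1/(n\ell)$. Each gap landmark at least doubles the determinant, so by (7) there are $O(n\log T)$ of them.

**Tests.** A test is specified by a class, a power of two $\rho\in[1,16\sqrt nT]$, integers $0\le j,k\le J$, and net points $\omega\in\mathcal N_k$ and $\omega'\in\mathcal N_{k+1}$. Once the anchor $s$ of the class occurs, set

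$$r=\rho\sqrt{q_s},\qquad v=x_s+r\omega,\qquad v'=x_s+r\omega'.$$

The test *selects* an active round $t$ of its class if, in Euclidean distance,

$$\mathrm{dist}(v,\mathcal K_{t,j})\le3r2^{-k},\quad\text{and either }j=0\text{ or }\mathrm{dist}(v',\mathcal K_{t,j-1})>3r2^{-k-1}.$$

In a selected round, let $z_t$ be the point of $\mathcal K_{t,j}$ nearest to $v$. The test compares two estimates of $g_t^\top(x_t-z_t)$:

$$X_t=\frac{\mathbf 1\{\text{CapSample at level }j\}}{p_j}\big(c_{x_t}(y_t)-c_{z_t}(y_t)\big)\,g_t^\top y_t-\mathrm{clip}\big(\hat g_t^\top(x_t-z_t)\big).$$

Here the functions $c$ are those of Lemma 3(d) at $\theta_t/(4^ja)$, and clip truncates to $\pm2^j\ell\sqrt B$. In rounds not selected, $X_t=0$. Define

$$F=\ell\min\{w^24^k,n\},\quad R=\ell(n4^j+2^j\sqrt B),\quad S=2^j\sqrt{\ell nBF}+2RF,\quad \lambda=F/S .$$

Checkpoint calls for a halt if, for some test, the sum of $X_t+\lambda X_t^2$ over the completed rounds exceeds $6S$. This completes the description of the algorithm.

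### 5.1 Analysis

The theorem follows from two lemmas, proved in Section 5.2. The first says that an adequate guess is seldom abandoned.

**Lemma 10** *If $B\ge V$, the phase ends before the game does with probability at most $1/4$.*

The second says that the bias is affordable however poor the guess is.

**Lemma 11** *In every phase, $\mathbf E\sum b_t^\top(x_t-u)\le\frac a2\Gamma+\tilde O(C\sqrt V+1)$.*

**Proof [Theorem 5]** Since $w^2B\le a^2$, Lemmas 9 and 11 bound the expected regret of a phase, given the past, by $\tilde O(a+C\sqrt V)$. By Lemma 10, once $a\ge C\sqrt V$, each further doubling has conditional probability at most $1/4$. So the expected number of phases is $O(\log T)$, and the expected sum of their values of $a$ is $O(a_0+C\sqrt V)$.

The total is $\tilde O(a_0+C\sqrt V)$. Lemma 1 and the bound $C\le\sqrt n$ give both parts. ■

### 5.2 Proof of Main Lemmas

We first record what the landmarks and the tests guarantee. Let $\rho_*\ge1$ be the least power of two such that $\|x_t-u\|_{\mathcal K}\le\rho_*\sqrt{q_t}$ for all $t\le\tau$. By (7), $\rho_*\le16\sqrt nT$.

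**Lemma 12** $\ \mathbf E\rho_*^2=O(\kappa\ell^2\Gamma)$ *and* $\mathbf E\max_{t\le\tau}\Delta_t=O(n\ell\,\Gamma)$.

**Proof** Let $D$ be the sum of $\Delta_s$ over the distance landmarks. By (5), $\mathbf ED\le\ell^2\Gamma$. Given a round $t$, let $s$ be its anchor and $s'$ the first round of its type. Both are distance landmarks of the same class as $t$. By (4), both $x_s$ and $x_{s'}$ lie within $O(\sqrt{\kappa q_t(1+D)})$ of $u$ in the norm $\|\cdot\|_{\mathcal K}$. Equality of types gives

$$\|x_t-x_s\|_{\mathcal K}=O(\sqrt{q_t}+\|x_{s'}-x_s\|_{\mathcal K}).$$

Hence $\rho_*^2=O(\kappa(1+D))$.

Let $D'$ be the sum of $\Delta_s$ over the gap landmarks. By (5), $\mathbf ED'\le n\ell\,\Gamma$. If $t$ is a gap landmark, then $\Delta_t\le D'$. Otherwise Cauchy–Schwarz gives $\Delta_t\le\sqrt{(1,u)^\top\Lambda_t(1,u)}\le\sqrt2+D'$. ■

**Lemma 13** *With probability at least $1-T^{-4}$, every test satisfies*

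$$\sum_{t\text{ selected}}b_t^\top(x_t-z_t)\le9S.$$

*If $B\ge V$, then with probability at least $1-T^{-4}$ no test calls for a halt.*

**Proof** The logarithm of the number of tests with a given $k$ is $O(\min\{w^24^k,n\}\log T)$. So the sum of $e^{-F}$ over all tests is at most $T^{-4}$. It suffices to prove each claim for a single test with failure probability $e^{-F}$.

Consider a selected round. By Lemma 3(d), the first term of $X_t$ has mean $g_t^\top(x_t-z_t)$, second moment $O(n4^j\|g_t\|^2)$ and absolute value $O(n4^j)$.

By Lemma 8 and (4), the second term has second moment $O(\kappa4^j\|g_t\|^2)$. Before clipping, its absolute value is at most $48\cdot2^j\sqrt{\kappa B}\,|\xi|$, with $\xi$ distributed as a coordinate of $Z$. By the tail bound for $\xi$, clipping changes its mean by at most $2^j\sqrt B/T$. Thus

$$|\mathbf E_tX_t-b_t^\top(x_t-z_t)|\le\frac{2^j\sqrt B}T,\qquad \mathbf E_tX_t^2\le\ell n4^j\|g_t\|^2,\qquad|X_t|\le R. \tag{8}$$

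The definitions also give

$$\lambda R\le\tfrac12,\qquad \lambda\,\ell n4^jB\le S,\qquad 2^j\ell\sqrt B\le S,\qquad 2R\le S .$$

Put $W_t=X_t+\lambda X_t^2$, so that $|W_t|\le\frac32|X_t|$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-\frac12$ shows that $\exp(\lambda\sum(\mathbf E_tX_t-W_t))$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-F}$,

$$\sum\mathbf E_tX_t\le\sum W_t+S.$$

The halting rule ensures $\sum W_t\le6S+\frac32R\le7S$. Together with (8), this proves the first claim.

Now suppose $B\ge V$. The same argument with $e^x\le1+x+x^2$ for $x\le1$ shows that, with probability at least $1-e^{-F}$, all partial sums satisfy

$$\sum W_t\le\sum\mathbf E_tX_t+\tfrac{13}4\lambda\sum\mathbf E_tX_t^2+S .$$

By (8), $\lambda\sum\mathbf E_tX_t^2\le S$. By Lemma 8 and (4), $b_t^\top(x_t-z_t)\le18\cdot2^j\sqrt{\kappa/B}\,\|g_t\|^2$. Hence

$$\sum\mathbf E_tX_t\le(1+18\sqrt\kappa)\,2^j\sqrt B\le S.$$

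All partial sums of $W_t$ therefore stay below $6S$. ■

**Proof [Lemma 10]** SphereSample causes a halt with probability at most $V/(8B)\le1/8$. Landmarks do so with probability $O(\log^2T/\ell^2+\log T/\ell)\le1/16$. Tests do so with probability at most $T^{-4}\le1/16$. ■

**Proof [Lemma 11, parameters of part (a)]** Suppose first that $\ell^2\sqrt V\le a$. Lemma 8 gives

$$\sum b_t^\top(x_t-u)\le3\rho_*\sqrt{V\textstyle\sum\nu_t}.$$

By Cauchy–Schwarz, (6) and Lemma 12, the expectation is $O(\ell\sqrt{\kappa V\Gamma})\le a\Gamma/2$, as required.

Otherwise choose an integer $K$ with $\ell^2\sqrt V/a\le2^K\le2\ell^2\sqrt V/a$. Then $1\le K\le J$. We approximate $u$ in each round by a point $z_t$ that some test examines. The approximation is coarser when $u$ is further behind the leader.

Fix a class with anchor $s$, and let $r=\rho_*\sqrt{q_s}$. Since $u\in x_s+r\mathcal K$, there are points $v_j\in x_s+r\mathcal N_{K-j}$ with

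$$\|v_j-u\|\le r2^{j-K},\qquad 0\le j\le K.$$

For an active round $t$ of this class, consider the condition

$$\mathrm{dist}(v_j,\mathcal K_{t,j})\le3r2^{j-K}. \tag{9}$$

It has three properties.

- It holds at $j=K$, because $\|u-x_t\|\le\sqrt2\,r$.
- If it holds at $j$, it holds at $j+1$, because the caps increase and $\|v_{j+1}-v_j\|\le3r2^{j-K}$.
- It holds whenever $u\in\mathcal K_{t,j}$.

Let $j_t$ be the least $j$ satisfying (9), and let $z_t$ be the projection of $v_{j_t}$ onto $\mathcal K_{t,j_t}$. Then

$$4^{j_t}\le2(1+\Delta_t),\qquad \|z_t-u\|\le4r2^{j_t-K}=O\big(2^{-K}\rho_*\sqrt{q_t(1+\Delta_t)}\big). \tag{10}$$

We split the bias as $b_t^\top(z_t-u)+b_t^\top(x_t-z_t)$ and bound the two sums separately.

For the first, Lemma 8 and (10) give

$$\sum b_t^\top(z_t-u)\le O\Big(2^{-K}\rho_*\sqrt{V\textstyle\sum\nu_t(1+\Delta_t)}\Big).$$

By Cauchy–Schwarz, (6) and Lemma 12, the expectation is at most

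$$O(2^{-K}\ell\sqrt{\kappa V}\,\Gamma)=O(a\Gamma\sqrt\kappa/\ell)\le a\Gamma/4 .$$

For the second, observe that the active rounds of the class with $j_t=j$ are exactly the rounds selected by one test. This test has $\rho=\rho_*$, $k=K-j$, $v=v_j$ and, if $j>0$, $v'=v_{j-1}$. Its identity depends on the whole phase, but Lemma 13 covers all tests at once. Using $2^j\sqrt F\le\sqrt\ell\,w2^K$ and $F\le\ell n$, its threshold satisfies

$$S\le3\ell^2w2^K\sqrt{nB}+2\ell^2n^24^j .$$

There are $O(\log^2T)$ pairs of a class and a level. By (10), every level that occurs has $4^j\le2(1+\max_t\Delta_t)$. On the failure event of Lemma 13, the whole sum is at most $4T$. Lemmas 12 and 13 therefore give

$$\mathbf E\sum b_t^\top(x_t-z_t)\le\tilde O\Big(\frac{w\sqrt{nBV}}a\Big)+O(\ell^3n^3\log^2T)\,\Gamma+1 .$$

The first term is $\tilde O(C\sqrt V)$, because $a=C\sqrt B$ and $C^2=w\sqrt n$. The second is at most $a\Gamma/4$, because $a\ge\ell^5n^3$. ■

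**Proof [Lemma 11, parameters of part (b)]** Let $H=\mathbf E\sum\nu_t\|g_t\|^2/q_t$, so that $H\le V$. Lemma 8, (4), (6) and Cauchy–Schwarz give

$$\mathbf E\sum b_t^\top(x_t-u)\le O(\sqrt{\kappa\Gamma H})\le a\Gamma/4+O(\kappa H/a).$$

By (5), $H=O(\mathbf E[1/q_\tau])$. Now $1/q_\tau=1+\Delta_\tau+\theta_\tau^\top u/a$. Also $\|\mathbf E\theta_\tau\|\le3T$, since $\|\mathbf E_t\hat g_t\|\le\|g_t\|\le2$. Hence

$$H=O(\Gamma+\min\{V,T/a\})=O(\Gamma+\sqrt{VT/a}).$$

Since $a\ge\ell$ and $a^3\ge T/C^2$, the term $O(\kappa H/a)$ is at most $a\Gamma/4+O(\kappa C\sqrt V)$. ■

## 6. The Lower Bound: Proof of Theorem 6

Index the coordinates by $0,\dots,d$, where $d=n-1$, and set $\phi=(10^4C^2/T)^{1/3}\le1$. Suppose for contradiction that $A<c(T/C^2)^{1/3}$.

Let $\sigma_t$ be Bernoulli with mean $\phi$, and let $\zeta_t$ have density $\cos^2(\pi s/2)$ on $[-1,1]$, all independently. Consider the following laws for the costs:

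$$\mathbf P_0:\quad f_t=-\frac{e_0}2+\frac{\sigma_t\zeta_t}{4\sqrt d}\,e_0,$$

$$\mathbf P_i:\quad f_t=-\frac{e_0}2+\frac{\sigma_t\zeta_t}{4\sqrt d}\,e_0-\frac{\sigma_t}4\,e_i\qquad(1\le i\le d).$$

All these costs have norm at most one. Measuring deviations from $-e_0/2$ shows that $\mathbf E_0Q_T\le\phi T/(16d)$ and $\mathbf E_iQ_T\le\phi T/8$.

**The learner explores little under $\mathbf P_0$.** Comparing with the point $e_0$, and using the assumed guarantee and Jensen's inequality, we get

$$\tfrac12\,\mathbf E_0\sum_{t=1}^T(1-y_t(0))\le R_0:=\frac C4\sqrt{\frac{\phi T}d}+A. \tag{11}$$

We have $\phi R_0=25C^2/\sqrt d+\phi A$, which is at most $10^{-5}$ if $c$ is small enough.

**So it cannot detect some alternative.** Include the learner's random seed and the variables $\sigma_t$ in the transcript. Given the past, let $1-\eta_{t,i}$ be the Hellinger affinity between the laws of $(\sigma_t,f_t^\top y_t)$ under $\mathbf P_0$ and $\mathbf P_i$.

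The square root of the density of $\zeta_t$ has a derivative of squared $L^2$ norm $\pi^2/4$. So the affinity between $\zeta_t$ and $\zeta_t+\delta$ is at least $1-\pi^2\delta^2/8$. It follows that $\eta_{t,i}\le\phi$ always, and that

$$\eta_{t,i}\le\phi\,\frac{\pi^2d\,y_t(i)^2}{8\,y_t(0)^2}\qquad\text{when }y_t(0)\ne0 .$$

Since $\mathcal K$ lies in the unit ball, $\sum_{i\ge1}y_t(i)^2\le2(1-y_t(0))$. Use the second bound on $\eta_{t,i}$ when $y_t(0)\ge\frac12$, and the first otherwise. This gives

$$\frac1d\sum_{i=1}^d\eta_{t,i}\le10\phi\,(1-y_t(0)). \tag{12}$$

Let $\mathcal E_i$ be the event $\frac1T\sum_ty_t(i)\le\phi/12$. By Markov's inequality and (11),

$$\sum_{i=1}^d\mathbf P_0(\mathcal E_i^c)\le\frac{144}{\phi^2T}\cdot4R_0\le\phi R_0 .$$

Combining this with (11) and (12), some $i$ satisfies

$$\mathbf E_0\sum_t\eta_{t,i}+\mathbf P_0(\mathcal E_i^c)\le21\phi R_0 .$$

For this $i$, the event $\mathcal E=\mathcal E_i\cap\{\sum_t\eta_{t,i}\le0.01\}$ has $\mathbf P_0(\mathcal E)\ge0.97$.

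Stop the transcript just before the first observation that would take $\sum_t\eta_{t,i}$ above $0.01$. This is a valid stopping rule, since $\eta_{t,i}$ is determined by $y_t$. The two stopped transcripts have affinity at least $0.99$. Indeed, backward induction shows that with remaining budget $b$ the affinity of the remainder is at least $1-b$, because $(1-\eta)(1-b+\eta)\ge1-b$ for $0\le\eta\le b$.

Their total variation distance is thus at most $\sqrt{1-0.99^2}<0.15$. The stopped transcript determines $\mathcal E$, so $\mathbf P_i(\mathcal E_i)\ge\frac12$.

**Missing the alternative is expensive.** Under $\mathbf P_i$ the mean cost is $\bar f=-\frac12(e_0+\beta e_i)$, with $\beta=\phi/2$. The point $u=(e_0+\beta e_i)/\sqrt{1+\beta^2}$ belongs to $\mathcal K_1$ and minimizes $\bar f$ over the unit ball. Hence

$$\sum_t\bar f^\top(y_t-u)=\frac12\sum_t\Big(\sqrt{1+\beta^2}-y_t(0)-\beta y_t(i)\Big)$$

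is always nonnegative. On $\mathcal E_i$ it is at least $\frac T2(\beta^2/3-\beta^2/6)=\phi^2T/48$. As $f_t$ is independent of $y_t$,

$$\mathbf E_i[\mathrm{Regret}_T]\ge\frac{\phi^2T}{96}>\frac{100\,C^2}\phi .$$

But the assumed guarantee gives $\mathbf E_i[\mathrm{Regret}_T]\le C\sqrt{\phi T/8}+A\le37C^2/\phi$. This is a contradiction. ■

## 7. Conclusions and Open Problems

We have shown that the inability to estimate the variation from bandit feedback can be costly. On one explicit convex body it raises the optimal regret by a factor of $n^{1/4}$, up to logarithms, and the lower bound uses only i.i.d. costs. On the Euclidean ball, it costs at most logarithmic factors in the leading term. Several questions remain.

1. Is $n^{1/4}$ the largest possible price over all convex decision sets?
2. The algorithm of Theorem 5(a) maintains exponentially many tests. Can its bound be attained in polynomial time, or with an additive term nearly linear in $n$?
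3. For fixed $1<p<2$, our results show that on $\mathcal K_p$ the price is polynomial in $n$ whenever $p<4/3$. Is it only logarithmic for $p\ge4/3$?
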